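# Timeout Ratchets: Self-Creating Random Walks Can Silence Almost All Benign Nodes under Pac-Man Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Create-If-Late (CIL) algorithm protects random-walk learning from a Pac-Man node, which destroys visiting walks. A node left unvisited for more than $A$ slots restarts a walk from its cached model with probability $q$. The published convergence theorem for CIL weights the nodes' data by the quasi-stationary distribution of a single walk. We show that this theorem is false and quantify the failure, for one Pac-Man that is adjacent to all nodes and destroys every visitor. With a uniform target, Metropolis–Hastings walks, $q=N^{-2}$ and $A=\Theta(N^2)$, we construct $N$-node graphs on which the theorem predicts exactly uniform weights on the benign nodes. In fact $O(\sqrt N\log N)$ nodes receive almost all the weight, and half of the benign nodes together receive $e^{-\Omega(\sqrt N)}$. For these parameters and benign degrees $O(\sqrt N)$, the exponent is optimal up to a factor $O(\log^2N)$. If the transition matrix may be any reversible matrix, with a non-uniform target, then every fixed pair $(A,q)$ admits networks whose weights decay exponentially along a path. On scalar least squares, both constructions give asymptotically the largest possible error.

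## I. Introduction

In random-walk (RW) learning, a token carries a model through a network and is updated at each node it visits. Its transition matrix is chosen so that the nodes contribute in prescribed proportions. A single *Pac-Man* node, which discards arriving tokens, is enough to stop this process.

Chen, Parag, Bhagat and El Rouayheb [1] answered the attack with CIL, in which idle nodes relaunch the last model they saw. Their Theorem 3 states that the resulting algorithm minimizes the local losses weighted by the quasi-stationary distribution (QSD) of one walk. The bias would then be independent of the timers. It would also spare the benign nodes whenever they all lose walks to the Pac-Man at the same rate.

We study exactly this favorable case and find that the timers can create an extreme bias. A visitor is copied only if a long silence follows it, and the silences depend on where the visitor came from. In a suitable graph, this lets models spread faster from left to right than from right to left, although each walk is reversible. The advantage compounds along the graph. We call the effect a *timeout ratchet*.

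### A. Contributions

All results concern one Pac-Man that is adjacent to every node and has termination probability $\zeta=1$.

1. **A ratchet in the standard setting** (Theorem 1). Take a uniform target, the Metropolis–Hastings matrix, $q=N^{-2}$ and $A=\lceil aN^2\rceil$ for any fixed $a>0$. This $q$ is the choice in [1] for a bounded mean population. There are unweighted graphs with uniform QSD on which half of the benign nodes have total weight $e^{-\Omega(\sqrt N)}$.
2. **A nearly matching converse** (Theorem 2). In the same setting, if benign degrees are $O(\sqrt N)$, as in our example, every benign node has weight at least $e^{-O(\sqrt N\log^2N)}$.
3. **No fixed timer avoids the ratchet** (Theorem 3). Every fixed $(A,q)$ has exponentially decaying weights for some reversible matrix with a non-uniform target. The same holds for every nondecreasing, eventually constant creation rule.

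Corollary 1 turns both constructions into learning problems with asymptotically maximal error.

**Notation.** For a vector $w$ and a set $S$, write $w(S)=\sum_{u\in S}w_u$. The history of the system up to slot $t$ is $\mathcal F_t$.

### B. Related Work

Regulating a population of walks by local duplication was proposed by Egger et al. [4]. The QSD formula is stated for a duplication algorithm in [2] and for CIL in [1]. The later hybrid scheme [3] is evaluated through staleness and communication cost. None of these works proves a lower bound on the bias.

Tracing a surviving model backward is the method of ancestral lineages in population genetics [6]. For a stationary population with diffusive migration, Hallatschek and Nelson [5] derive an ancestral density proportional to the square of the population density. That approximation assigns periodic weights to a periodic habitat, so it does not capture our effect. Directed replacement graphs can concentrate ancestry at one end [7], whereas our walks are reversible.

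The term ratchet comes from transport in periodic asymmetric media [8]. The asymmetry we exploit is that renewal arrivals, unlike Poisson arrivals [9], need not see time averages. The converse adapts ideas from connectivity testing: covering a graph by short walks from random starting points [10], and return estimates for Metropolis walks [11].

## II. Problem Formulation

### A. Graph, Walks and Threat Model

The graph has $N\ge3$ nodes. Node 1 is the Pac-Man, and $\mathcal B$ is the set of $n=N-1$ benign nodes. Walks move independently according to a matrix $P$, whose stationary law $\pi$ is the *target*. A walk that reaches node 1 is removed. Let $Q$ be the restriction of $P$ to $\mathcal B$. The QSD $\nu$ is the normalized left Perron vector of $Q$.

**Assumption 1.** $Q$ is irreducible, and $P_{u1}>0$ for every $u\in\mathcal B$.

### B. Timer Rules

A *timer rule* is a nondecreasing function $h:\{1,2,\dots\}\to[0,1]$ with $h(j)=q>0$ for all $j>A$. CIL is the rule with $h(j)=0$ for $j\le A$.

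Each benign node $u$ stores a cached model and the last slot $L_u$ in which it held a walk. Initially there are finitely many walks, all models are equal, and $L_u=0$. Slot $t$ has three steps.

1. All walks move, and those at node 1 are removed.
2. Each benign node $u$ without a walk creates one with probability $h(t-L_u)$. The new walk carries a copy of the cached model.
3. Each walk is updated at its node. A node holding walks sets $L_u=t$ and caches the updated model of a uniformly chosen one.

For CIL this is Algorithm 1 of [1], with the convention that a node updates every walk it holds. Let $Z_t$ be the number of walks at the end of slot $t$.

### C. Learning Objective

The goal is to minimize $f=\sum_u\pi_uf_u$ by gradient steps on the local losses $f_u$. According to [1, Theorem 3 and Proposition 1(1)], vanishing step sizes lead to the minimizer of $\sum_{u\in\mathcal B}\nu_uf_u$.

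The *history* of a model, whether cached or carried by a walk, lists the nodes at which it has been updated. Copies inherit the history. Following a model backward through moves and copies gives its *ancestral line*, which has a location in every earlier slot and at most one update per slot.

## III. The Timeout Ratchet

We first describe the mechanism informally. Arrange single nodes $e_i$, called *emitters*, and groups $R_i$, called *relays*, in a line:
$$R_0-e_1-R_1-e_2-\cdots-e_m-R_m .$$
Each emitter sends most of its walks to the right. Walks seldom escape from a relay. By reversibility, a walk is about as likely to pass from $e_i$ to $e_{i+1}$ as in the opposite direction.

Copying breaks this tie. After $e_i$ sends a walk into $R_i$, its own timer keeps it quiet for a full timeout. The relay therefore has time to relaunch that model. A walk from $e_{i+1}$ arrives at an arbitrary point of the cycle of $e_i$, and its model is often overwritten before being relaunched.

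Each relay thus amplifies the emitter on its left more than the one on its right. Traced backward, ancestral lines drift toward $e_1$. The proof in [1, Appendix C] misses this selection because it identifies a surviving chain of walks with one walk conditioned on survival.

## IV. Preliminaries: Weights and Localization

The following lemma defines the weights that the algorithm actually uses. Put $D=A+\lceil q^{-1}\log(2n)\rceil$.

**Lemma 1.** Under Assumption 1 and any timer rule, there is a deterministic vector $v$ with $1/(2D)\le v(\mathcal B)\le1$ such that the following holds almost surely. Uniformly over the models present at time $t$, the number of occurrences of $u$ in the history is $v_ut+o(t)$.

*Proof.* (Roadmap) Occasionally one walk overwrites every cache, and these events are regenerations. See Appendix A. ∎

We call $w=v/v(\mathcal B)$ the **learned weights**. Suppose that $f_u(x)=\frac12(x-y_u)^2$ and that a model's $j$-th update has step size $1/j$. The model then equals the average label in its history, so
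$$\text{every model converges almost surely to }\sum_uw_uy_u.\tag{1}$$

**Definition 1.** A *chain* is a partition of $\mathcal B$ into *cells* $R_0,e_1,R_1,\dots,e_m,R_m$, with $m\ge2$. Each emitter $e_i$ is a single node, and $Q$ joins only equal or consecutive cells. An *entry* is a move from a relay to an emitter.

Stopping times $\tau_0<\tau_1<\cdots$ divide time into *blocks*. Within a block:

- the *origin* of a model is the cell containing its ancestor at the start of the block;
- $\mathrm{Or}(x)$ is the set of origins of the models in cell $x$ at the end of the block;
- $H_J$ is the number of entries into a set $J$ of emitters.

**Lemma 2 (Localization).** For each $r>1$ there are $\delta,c,C>0$ with the following property. Let $0<\gamma\le\delta$, $\eta^2\le\delta\gamma$ and $T_0\ge1$. Suppose that every block of a chain satisfies these conditions, given the past at its start.

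- **(C1)** Its length is at least $T_0$ and has second moment at most $4T_0^2$.
- **(C2)** $\Pr(H_J\ge j)\le\eta^j$ for $1\le j\le m$ and every set $J$ of at most $j+1$ consecutive emitters.
- **(C3)** For each emitter $e_i$, put $r_y=r$ for $y=e_{i-1}$ and $r_y=1$ for $y=e_{i+1}$. Whenever $y$ exists,
$$\Pr(\mathrm{Or}(e_i)=\{y\})\ge\gamma(r_y-\delta),\qquad \Pr(y\in\mathrm{Or}(e_i))\le\gamma(r_y+\delta).$$
Also, $\Pr(R\in\mathrm{Or}(e_i))\le\gamma\delta$ for $R\in\{R_{i-1},R_i\}$.
- **(C4)** $\Pr(R_i\in\mathrm{Or}(R_i))\le1/4$ for every relay.

Then $w(e_i)+w(R_i)\le CDe^{-ci}$ for $1\le i\le m$.

*Proof.* (Roadmap) We sum over the possible itineraries of an ancestral line and control the sum by an exponential test function. Only forward conditional probabilities are needed. See Appendix B. ∎

We use two standard renewal theorems.

- **(R1)** Suppose the gaps of a renewal process have finite mean $\mu$ and are non-lattice, or integer-valued and aperiodic. Then the expected rate of points tends to $1/\mu$, and the time to the next point converges in law to its stationary law [12].
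- **(R2)** For aperiodic integer gaps with an exponential moment, the probability of a renewal at time $j$ tends to $1/\mu$ exponentially fast [13, Theorem 15.1.1].

## V. Bias under Metropolis–Hastings Walks

**Definition 2.** A *hub network* is a simple graph in which the benign nodes induce a connected subgraph and node 1 is adjacent to all of them. Its matrix is the Metropolis–Hastings matrix for the uniform target: $P_{uu'}=1/\max\{\deg u,\deg u'\}$ on edges, with the remaining mass on the diagonal.

The complete graph is one example. On every hub network, $Q$ is symmetric with row sums $1-1/n$. Hence **$\nu$ is exactly uniform**.

**Lemma 3.** Run CIL with $q=N^{-2}$ on a hub network. Then $\mathbb EZ_t\le1+(1-1/n)^tZ_0$. Starting with $z$ walks, the time until no walk remains exceeds $s$ with probability at most $(z+2)e^{-s/(4n)}$.

*Proof.* Each walk dies with probability $1/n$ per slot, and the mean number of births is at most $qn\le1/n$. This proves the first claim.

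Let $\Phi(0)=0$ and $\Phi(z)=z+2$ for $z\ge1$. The drift of $\Phi(Z_t)$ is at most $-(z-1)/n$ at $z\ge2$, and at most $-2(1-1/n)/n$ at $z=1$. Both bounds are at most $-\Phi(z)/(4n)$. Iterating proves the second claim. ∎

**Theorem 1.** Fix $a>0$. There are $c,C>0$ and, for infinitely many $N$, a hub network with benign degrees at most $C\sqrt N$ on which CIL with $q=N^{-2}$ and $A=\lceil aN^2\rceil$ satisfies the following.

1. Some set of at most $C\sqrt N\log N$ nodes has weight at least $1-1/N$.
2. Some set containing at least half of the benign nodes has weight at most $e^{-c\sqrt N}$.

*Proof.* (Roadmap) The relays are cliques of size $\Theta(\sqrt N)$. Each emitter has $d$ edges to its right relay and one to its left relay. In units of $A$ slots, an emitter waits $1+\mathrm{Exp}(a)$ between launches, while a relay waits $1+o(1)$. For large $d$, the ratio of the two transmission rates approaches
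$$r(a)=\frac{1+(1-e^{-a})^{-1}}{1+(1+a)^{-1}(1-e^{-a})^{-1}}>1.\tag{2}$$
Lemma 2 then applies with $\Theta(\sqrt N)$ emitters. See Appendix C. ∎

**Theorem 2.** There is an absolute constant $C$ such that the following holds for all large $N$. On every hub network with benign degrees at most $\Delta$, CIL with $q=N^{-2}$ and any $A\ge1$ satisfies
$$\min_{u\in\mathcal B}w_u\ge A^{-1}\exp\big(-C(\sqrt N+\Delta)\log^2N\big).$$

*Proof.* (Roadmap) We bound from below the probability that a lone walk visits $u$ and then overwrites every cache before another walk is born. See Appendix D. ∎

For the parameters, degree bound and values of $N$ in Theorem 1, the worst-case smallest weight is therefore $\exp(-N^{1/2+o(1)})$.

## VI. Bias under Arbitrary Timers

In a *fan*, the benign nodes form a path and node 1 is adjacent to all of them. Self-loops are allowed. Write $\pi_{\mathcal B}=\pi(\cdot\mid\mathcal B)$.

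**Theorem 3.** Fix a timer rule and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for every large even $N$, some reversible matrix $P$ on the $N$-node fan satisfies Assumption 1 and the following.

1. Both $\nu$ and $\pi_{\mathcal B}$ give each node mass at most $C/N$, and $\|\nu-\pi_{\mathcal B}\|_{\mathrm{TV}}\le\varepsilon$.
2. The $j$-th node of the path has learned weight at most $Ce^{-cj}\log N$.

*Proof.* (Roadmap) Let $\mu$ and $\sigma^2$ be the mean and variance of the time an undisturbed node waits before creating. For a non-deterministic timer, the two amplification factors differ in the limit by $\frac12(1-\sigma^2/\mu^2)$. Monotonicity of $h$ makes this positive. Deterministic timers are treated directly. See Appendix E. ∎

**Remark 1.** Theorem 3 covers $q=1$ and every fixed $A$. Its target is not uniform, and about half of the target mass lies on the Pac-Man. This is why we compare $\nu$ with $\pi_{\mathcal B}$.

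**Corollary 1.** On the networks of Theorems 1 and 3, there are losses $f_u(x)=\frac12(x-y_u)^2$ with $y_u\in\{0,1\}$ such that both $f$ and $\sum_u\nu_uf_u$ are minimized at $1-o(1)$. With step size $1/j$ at its $j$-th update, every model converges almost surely to a limit in $[0,1/N]$.

*Proof.* Both theorems provide a set of weight at least $1-1/N$ whose mass under $\pi$ and $\nu$ is $o(1)$. Label this set $0$ and all other nodes $1$, and apply (1). ∎

These instances meet the connectivity, convexity and smoothness assumptions of [1], so they refute its Theorem 3. All updated models lie in $[0,1]$, so the error $1-o(1)$ is asymptotically maximal.

## VII. Conclusion

A uniform QSD and a bounded mean population do not give CIL a nontrivial worst-case bias guarantee. Timeouts select which models are copied, and this selection can compound across a network.

Our results are asymptotic, and the constants are not optimized. We have not treated $\zeta<1$, or $q=1$ together with a uniform target. We also do not know whether Theorem 2 holds without its dependence on $\Delta$.

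## Appendix A: Proof of Lemma 1

The walk counts and the capped ages $\min\{t-L_u,A\}$ form a Markov chain. Fix a path $z_0,\dots,z_s$ of positive $Q$-probability such that $z_1,\dots,z_s$ include every benign node. A *sweep* is a stretch of $s$ slots in which:

- one walk follows this path;
- every other walk is eaten at its first move;
- each empty node creates whenever its creation probability is positive.

The sweeping walk is alone at $z_1,\dots,z_s$. Hence every sweep ends in the same configuration. Each history then consists of the sweeping walk's history at $z_0$, followed by a fixed list of at most $s$ nodes.

Let $\kappa_0=\min_uP_{u1}>0$. Since $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1-\kappa_0)Z_t+n$, Foster's criterion gives bounded mean return times to the finite set $\{Z\le2n/\kappa_0\}$. From this set, a sweep is completed within $A+s+1$ slots with probability bounded away from zero.

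The ends of successive disjoint sweeps therefore cut time into i.i.d. cycles of finite mean length. The lists added to the common history in these cycles are i.i.d. and no longer than the cycles. Every model differs from the common history by at most $s$ plus the current cycle length, which is $o(t)$ almost surely. The strong law gives $v$, and clearly $v(\mathcal B)\le1$.

A given node stays empty throughout $D$ consecutive slots with probability at most $(1-q)^{D-A}\le1/(2n)$. So, with probability at least $1/2$, every node holds a walk during such a window. In that case every ancestral line crossing the window receives an update in it. Dominated convergence gives $v(\mathcal B)\ge1/(2D)$. ∎

## Appendix B: Proof of Lemma 2

Set
$$\theta=\min\{\sqrt r,2\},\qquad\kappa=(\theta-1)(r/\theta-1)>0,\qquad\delta=10^{-3}\min\{1,\kappa,1/\kappa\}.$$
Note that $\eta\le\delta$. Define $V(e_i)=\theta^i$ and $V(R_i)=12\theta^i$.

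Let $j(x,y)$ count the emitters between cells $y$ and $x$, including $x$ but excluding $y$. A line that travels from $y$ to $x$ within a block enters each of them. By (C2), this has conditional probability at most $\eta^{j(x,y)}$.

For fixed $x$, at most four cells have a given value $j(x,y)\ge1$. Moreover, $V(y)\le12\cdot2^{j(x,y)}V(x)$. Thus, for $j_0\ge1$,
$$\sum_{y:\,j(x,y)\ge j_0}\eta^{j(x,y)}V(y)\le96(2\eta)^{j_0}V(x).\tag{3}$$

Define $K(x,y)=\eta^{j(x,y)}$, with the following exceptions:
$$K(R_i,R_i)=\tfrac14,\qquad K(e_i,R_{i-1})=K(e_i,R_i)=\gamma\delta,$$
$$K(e_i,e_{i-1})=\gamma(r+\delta),\qquad K(e_i,e_{i+1})=\gamma(1+\delta),$$
$$K(e_i,e_i)=1-\gamma(r-\delta)\mathbf 1_{i>1}-\gamma(1-\delta)\mathbf 1_{i<m}.$$
By (C2)–(C4), $K(x,y)$ bounds the conditional probability that $y\in\mathrm{Or}(x)$.

For $1<i<m$, (3) and $\eta^2\le\delta\gamma$ give
$$\frac{KV(e_i)}{V(e_i)}\le1+\gamma\Big(\frac r\theta+\theta-r-1\Big)+413\gamma\delta\le1-\frac{\gamma\kappa}2.$$
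For $i=m$ the bracket becomes $r/\theta-r\le-\kappa$, so the same bound holds. For a relay, $KV/V\le\frac12+192\eta\le1-\gamma\kappa/2$. At the first emitter,
$$\sum_{y\ne e_1}K(e_1,y)V(y)\le5\gamma.$$

Let $G(e_1)=1$. For $x\ne e_1$, let $G(x)$ be the total $K$-weight of paths from $e_1$ to $x$ that never return to $e_1$. Summing a geometric series gives
$$\sum_xG(x)V(x)\le2+10/\kappa.$$

Now follow the ancestral line of the cache of $e_1$ at time $\tau_B$. Fix $b\le B$, and let $b'\ge b$ be the first index for which the line is at $e_1$ at time $\tau_{b'}$. Specify $b'$ and the cells occupied at $\tau_b,\dots,\tau_{b'}$. This imposes one event $y\in\mathrm{Or}(x)$ on each of blocks $b+1,\dots,b'$. A visit to a given cell during block $b$ imposes an event on that block's entries.

Conditioning block by block and summing over itineraries yields
$$\Pr(\text{the line visits }y\text{ in block }b)\le\sum_xG(x)\eta^{j(x,y)}\le\frac{C_0}{V(y)},$$
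where $C_0=12(2+10/\kappa)$.

By (C1) and Cauchy–Schwarz, the expected number of the line's updates at $y$ in block $b$ is at most $2T_0\sqrt{C_0/V(y)}$. Since $\tau_B\ge BT_0$, Lemma 1 and Fatou's lemma give $v(y)\le2\sqrt{C_0/V(y)}$. Finally, $w(y)\le2Dv(y)$. ∎

## Appendix C: Proof of Theorem 1

### A. Construction and Single Walks

We fix $r=r(a)$ from (2) and $\delta$ from Lemma 2. We then choose a large integer $d$, a large integer $T$, and a small $\beta$ with $1/\beta$ an integer, in that order. Finally, $m\to\infty$.

Each relay is a clique of size $k=m/\beta$. Join $e_i$ to $d$ nodes of $R_i$ and one node of $R_{i-1}$. These attachment nodes, called *ports*, are all distinct. Join node 1 to every other node. Then $n/k^2\to\beta$, and benign degrees are at most $k+1$.

Each edge between a port and an emitter has probability $1/(k+1)$. Within a relay, off-diagonal probabilities lie in $[1/(k+1),1/k]$, and diagonal ones are at most $2/(k+1)$. Put $p=d/(d+1)$ and $\ell=\lceil3k\log k\rceil$. The following facts hold uniformly in the starting node.

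**(W1)** A walk leaves an emitter to the right with probability $p+o(1)$, and to the left with probability $1-p+o(1)$. This follows directly from the transition probabilities.

**(W2)** With probability $1-o(1)$, a walk in a relay stays there for $\ell$ slots and visits all its nodes.

Indeed, it leaves during these slots with probability at most $1/k+\ell/n+2(d+1)\ell/k^2=o(1)$. It stays but misses some node with probability at most $k(1-\frac1{k+1})^\ell=o(1)$.

**(W3)** A walk in a relay with $d'$ ports leaves it by an entry through a given port with probability $\beta/(1+d'\beta)+o(1)$.

To see this, let $\xi_u$ be its expected number of slots at $u$ before leaving, and put $\xi=\sum_u\xi_u\le n$. The equations
$$\xi_u=\mathbf 1_{u=\text{start}}+\sum_{u'}\xi_{u'}P_{u'u}$$
first give $\xi_u=O(k)$ and then $\xi_u=\xi/k+O(1)$. So each port has exit probability $\beta\xi/n+o(1)$, while death has probability $\xi/n$. These probabilities sum to one, which proves (W3).

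In particular, for large $N$, each stay in a relay ends in an entry with probability at most $\beta'=2(d+1)\beta$.

Let $\tau_0$ be the first time with no walk. Let $\tau_b$ be the first such time at or after $\tau_{b-1}+TA$. Lemma 3 gives (C1) with $T_0=TA$. It also shows that a block lasts more than $(T+1)A$ slots with probability $e^{-\Omega(N)}$. Below, time is measured from the start of a block, and all estimates are uniform in its initial timers.

### B. Multiple Entries: Condition (C2)

Attach an independent Bernoulli($q$) coin to each node and slot. An empty, late node creates exactly when its coin succeeds. Condition on all coins in the first $(T+1)A$ slots. Process the births in these slots in order, revealing each walk's whole trajectory at its birth.

Call a walk *covering* if it visits every node of its birth cell within $\ell$ slots. By (W2), this has probability at least $1/2$. After a covering birth at time $t$, that cell has no births in $(t+\ell,t+A]$. Hence cell $x$ has at most $(T+1)c_x$ covering births, where $c_x$ is its largest number of successful coins in $\ell+1$ consecutive slots.

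The variables $c_x$ are independent. A union bound gives
$$\Pr(c_x\ge j)\le kq(T+1)A\,\big(kq(\ell+1)\big)^{j-1}.$$
The first factor is $O(\sqrt N)$, and the base of the power is $O(N^{-1}\log N)$. Thus $\mathbb E2^{c_x}\le3$ for large $N$.

Fix a set $J$ of consecutive emitters. Let $\Delta_x$ count the emitters strictly between $x$ and $J$, with $\Delta_x=0$ for $x\in J$. A walk born in $x$ makes at least $j\ge1$ entries into $J$ with probability at most $(\beta')^{j+\Delta_x}$.

Put $s_x=2^{-\Delta_x}/(T+1)$ and $z=1/(16(T+1)\beta')$, taking $\beta$ small enough that $z\ge1$. The walk's number $H$ of entries into $J$ satisfies $\mathbb Ez^H\le1+s_x/8$. Since $1-2^{-s}\ge s/2$ on $[0,1]$,
$$\mathbb E\big[z^H2^{-s_x\mathbf 1_{\text{covering}}}\big]\le1+s_x/8-s_x/4\le1.$$

The product of these factors over successive births is a supermartingale. Let $H_J'$ count all entries into $J$ by these walks. The bound on covering births gives
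$$\mathbb E[z^{H'_J}\mid\text{coins}]\le\prod_x2^{c_x2^{-\Delta_x}}.$$
We have $\sum_x2^{-\Delta_x}\le2|J|+7$. Independence and Jensen's inequality therefore give $\mathbb Ez^{H'_J}\le3^{2|J|+7}$.

For $|J|\le j+1$, it follows that
$$\Pr(H_J\ge j)\le(3^{11}/z)^j+e^{-\Omega(N)}.$$
Since $m=O(\sqrt N)$, condition (C2) holds for large $N$ with $\eta=2\cdot3^{11}/z=O(\beta)$. Here and below, constants in $O(\beta)$ and $O(\beta^2)$ depend only on $a,d,T$.

### C. Reduction to Renewal Processes

Fix $i$. Let $U$ consist of those cells among $e_{i-1},R_{i-1},e_i,R_i,e_{i+1}$ that exist, and let $J$ be its emitters. The *sealed process* runs on $U$ but deletes a walk when it makes an entry or leaves $U$. It can be coupled to agree with the real process on $U$ until the first entry into $J$.

Call the sealed process *regular* if, during the first $(T+1)A$ slots:

- births are more than $n\log n$ slots apart;
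- each walk lives at most $n\log n$ slots;
- each walk that is born in or reaches a relay visits all its nodes.

Given the past, a birth causes a violation with probability $o(1)$. This follows from $|U|qn\log n=o(1)$, the death probability $1/n$, and (W2). Until a violation occurs, births in one cell are more than $A$ slots apart, so there are at most $5(T+1)$ births to check. The process is therefore regular with probability $1-o(1)$.

An entry into $J$ occurs with probability at most $2\eta$. Given the history up to the first one, each of the first $5(T+1)$ sealed walks makes a later deleted entry with probability at most $\beta'$. Also, $\Pr(H_J\ge2)\le\eta^2$.

Consequently, outside an event of probability $O(\beta^2)+o(1)$, the block has a real entry into $e_i$ exactly when it has a deleted one. It is then the only entry into $J$, and the same walk makes it in both processes. By regularity, this walk is alone at $e_i$. Its origin becomes the only element of $\mathrm{Or}(e_i)$. Without such an entry, $\mathrm{Or}(e_i)=\{e_i\}$.

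Now measure time in units of $A$. Regular walks have vanishing duration. Since $qA\to a$ and $kqA\to\infty$, the sealed process has the following limit.

- Emitters are independent renewal processes with gaps $1+\mathrm{Exp}(a)$, of mean $\mu=1+1/a$. Here $a$ is the rate of the exponential. The first launch occurs an $\mathrm{Exp}(a)$ time after a point of $[0,1]$.
- Each launch goes right with probability $p$ and left otherwise.
- An arrival at a relay at time $t$ overwrites all its caches. The relay then launches walks of the same origin at $t+1,t+2,\dots$, until the next arrival.
- Before its first arrival, a relay launches at most one walk per unit time.

Ties have probability zero, because launch times of emitters have densities. The convergence is uniform in the initial timers: any sequence of initial states has a subsequence along which the emitters' scaled ages and the relays' first-birth laws converge.

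### D. Transmission Rates: Conditions (C3) and (C4)

Retain each launch of an emitter with probability $x$. Let $g_x(t)$ be the probability that a gap of the retained stream exceeds $t$. Put
$$\bar g_x(t)=\frac x\mu\int_t^\infty g_x(t')\,dt',\qquad S(x)=\sum_{j\ge0}g_x(j)\,\bar g_{1-x}(j).$$
Thus $\bar g_x(t)$ is the stationary probability of no point in an interval of length $t$.

An inner relay receives two independent streams, with retention probabilities $p$ and $1-p$. An arrival produces a walk $j$ time units later exactly when neither stream has another arrival in between. By (R1) and summability of $g_x$, the stream with retention $x$ accounts for
$$T(x/\mu)S(x)+o(T)$$
walks in the relay, in expectation. This holds uniformly in the initial delays, and also for horizons $T\pm1$. The expected number of walks whose origin is the relay itself is bounded independently of $T$.

By (W3), each walk in a relay enters through a given port with probability $\beta+O(\beta^2)+o(1)$. There is one port from $R_{i-1}$ to $e_i$, and there are $d$ ports from $R_i$ to $e_i$. Moreover, $d(1-p)=p$. The probabilities in (C3) are therefore
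$$\beta T\frac p\mu\big(S(p)+o_T(1)\big)\quad\text{for }y=e_{i-1},\qquad \beta T\frac p\mu\big(S(1-p)+o_T(1)\big)\quad\text{for }y=e_{i+1},$$
and $\beta T\,o_T(1)$ for a relay origin. Each has a further error $O(\beta^2)+o(1)$. The terms $o_T(1)$ vanish as $T\to\infty$ and do not depend on $\beta$.

For $j\ge1$ we have $g_1(j)=e^{-a(j-1)}$ and $\bar g_1(j)=e^{-a(j-1)}/(1+a)$. As $d\to\infty$, dominated convergence gives
$$S(p)\to1+\frac1{1-e^{-a}},\qquad S(1-p)\to1+\frac1{(1+a)(1-e^{-a})}.$$

Choose $d$ so that $S(p)/S(1-p)$ is within $\delta/2$ of $r(a)$. Set $\gamma=\beta T(p/\mu)S(1-p)$. Choosing $T$ large, then $\beta$ small, and then $N$ large gives (C3), $\gamma\le\delta$ and $\eta^2\le\delta\gamma$.

For large $T$, each relay receives an arrival before time $T-1$ with probability at least $7/8$ in the limit process. If this occurs, the process is regular and $H_J=0$, then that relay's own origin has been erased. This proves (C4).

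Lemma 2 now gives $w(e_i)+w(R_i)\le CDe^{-ci}$, with $D=O(N^2\log N)$. There are $\Theta(\sqrt N)$ relays, each of size $\Theta(\sqrt N)$. Summing over $i>C'\log N$ proves part 1. Summing over $i\ge\lfloor m/2\rfloor$ proves part 2. ∎

## Appendix D: Proof of Theorem 2

The matrix $W=Q/(1-1/n)$ is symmetric and stochastic. It describes a walk conditioned not to die.

### A. Returns

Fix $y\in\mathcal B$ and let $g(u)=\sum_{t\ge0}Q^t_{yu}$. Then $\sum_ug(u)=n$. Summing over benign edges,
$$\sum_{\{u,u'\}}Q_{uu'}\big(g(u)-g(u')\big)^2\le\langle g,(I-Q)g\rangle=g(y).$$

The set $S=\{u:g(u)>g(y)/2\}$ has at most $2n/g(y)$ elements. If $S=\mathcal B$, then $g(y)\le2$. Otherwise, take a shortest benign path $y=z_0,\dots,z_l$ to $\mathcal B\setminus S$.

For $i\le l-2$, the closed benign neighborhood of $z_i$ lies in $S$ and has $\deg z_i$ elements. Each node belongs to at most three of these neighborhoods. Hence
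$$\sum_{i<l}\frac1{Q_{z_iz_{i+1}}}\le2\sum_{i\le l}\deg z_i\le6|S|+4\Delta.$$
Cauchy–Schwarz gives $g(y)^2/4\le12n+4\Delta g(y)$, so $g(y)\le7\sqrt n+16\Delta$.

Put $\Gamma_{uy}=\sum_{t<n}W^t_{uy}$. Since $(1-1/n)^{n-1}\ge1/e$,
$$\Gamma_{uy}\le\Gamma_{yy}\le\rho:=3(7\sqrt n+16\Delta).\tag{4}$$

### B. Tours

Call $(u,u')$ a *hop* if $W^t_{uu'}\ge n^{-3}$ for some $t<n$. This relation is symmetric and includes every benign edge.

Each row of $\Gamma$ sums to $n$. By (4), the ball $\{u':\Gamma_{uu'}\ge1/2\}$ has at least $n/(2\rho)$ elements, each one hop from $u$. A maximal family of disjoint balls therefore has at most $2\rho$ centers. Every node is within two hops of a center, and links of at most five hops connect the centers.

Traverse a spanning tree of these links twice. This shows that any $M$ specified nodes can be visited in some order, from any start, using at most $2+20\rho+4M$ hops.

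### C. Covering the Graph

A *piece* is a $W$-walk of $n-1$ steps. From a uniform start, it makes one expected visit to each node. By (4), it hits each node with probability at least $1/\rho$. Its endpoints fail to form a hop with probability at most $n^{-2}$.

Take $M=\lceil\rho\log(4n)\rceil$ independent pieces. For large $n$, with probability at least $1/2$ they cover $\mathcal B$ and all their endpoint pairs are hops. Fix starting points for which this conditional probability is at least $1/2$.

Given $u$, prescribe the following for a $W$-walk. It first hops to $u$ and then tours these starting points. At each one, it runs a piece and hops back. There are $O(M)$ hops, each realized with conditional probability at least $n^{-3}$. Different outcomes of the pieces give disjoint events.

Thus, with probability $e^{-O(M\log n)}$, the walk visits $u$ and subsequently covers $\mathcal B$, all within $\Lambda=O(nM)$ steps.

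Suppose that CIL has exactly one walk. With probability at least $(1-1/n)^{2\Lambda}=e^{-O(M)}$, this walk survives $\Lambda$ slots and no creation coin succeeds. Conditional on that event, it is a $W$-walk. Hence, with probability $e^{-O(\rho\log^2n)}$, one of its updates at $u$ enters the history of every later model.

### D. Frequency

From any sufficiently late time, Lemma 3 shows that the network empties within $9n$ slots with probability at least $1/2$. A birth then occurs within $D$ slots with probability at least $1/2$. It is the only birth in its slot with conditional probability at least $1-qn\ge1/2$.

Every late window of $9n+D+\Lambda$ slots therefore contributes a permanent update at $u$ with probability $e^{-O(\rho\log^2n)}$. By dominated convergence,
$$w_u\ge v_u\ge\frac{e^{-O(\rho\log^2n)}}{9n+D+\Lambda}.$$
The denominator is at most $AN^{O(1)}$, which proves the theorem. ∎

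## Appendix E: Proof of Theorem 3

### A. Construction

Let $n=2m+1$, and take every cell of the chain to be a single node. Put $\beta=n^{-10}$. We will choose constants $\alpha,s\in(0,1/4]$ and $p\in(1/2,1)$.

- An emitter stays put with probability $s$. It moves right with probability $(1-s)\alpha p$ and left with probability $(1-s)\alpha(1-p)$.
- An inner relay moves left with probability $\beta p$ and right with probability $\beta(1-p)$.
- An end relay moves to its emitter with probability $\beta$.
- All remaining probability leads to node 1.

Give inner relays mass $1$, give $R_0$ and $R_m$ masses $1-p$ and $p$, and give emitters mass $\beta/((1-s)\alpha)$. These masses satisfy detailed balance on $\mathcal B$. Extend them by
$$\pi_1=\sum_{u\in\mathcal B}\pi_uP_{u1},\qquad P_{1u}=\pi_uP_{u1}/\pi_1,$$
and normalize. The resulting matrix is reversible.

The right Perron vector $\psi$ of $Q$ equals $1$ on relays and $\lambda/\beta$ on emitters. Here $\lambda>0$ solves $\lambda^2=s\lambda+(1-s)\alpha\beta$, so $\lambda\to s$. Reversibility gives $\nu_u\propto\pi_u\psi_u$. Part 1 follows for large $N$ whenever $2s/\alpha\le\varepsilon$.

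### B. Conditions (C1) and (C2)

Put $T=n^2$. Let $\tau_0$ be the first time with $Z_t\le8n$, and let $\tau_b$ be the first such time at or after $\tau_{b-1}+T$.

Each move is fatal with probability at least $1/2$. Therefore
$$\mathbb E[2^{Z_{t+1}}\mid\mathcal F_t]\le2^n(3/2)^{Z_t}.$$
By Jensen's inequality and induction, $\mathbb E2^{Z_t}\le2^{6n}$ at all times after the start of a block. When $Z_t>8n$, the displayed bound is at most $4^{-n}2^{Z_t}$. Hence a block is longer than $T+j$ with probability at most $4^{-n(j+1)}$. This gives (C1) with $T_0=T$.

There are at most $5n^5$ moves in $2T$ slots. Each is an entry with conditional probability at most $\beta$. So at least $j$ entries occur in the whole network with probability at most $(5n^{-5})^j+4^{-nT}$. This gives (C2) with $\eta=10n^{-5}$.

### C. Transmission Rates

Seal the whole network by deleting walks at entries. The real and sealed processes agree until the first entry. Outside an event of probability $O(\eta^2)$, the block has length $T$ and both processes have at most one entry, the same in both.

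The second factorial moment of the number of deleted entries is also $O(\eta^2)$. We may therefore replace probabilities of entries by their expected counts, at a cost of $O(\eta^2)$.

Define $X$ by $\Pr(X=j)=h(j)\prod_{i<j}(1-h(i))$. Let $\phi_j$ be its renewal sequence. This is the probability that a sealed relay, occupied at time $0$ and receiving no further arrivals, creates at time $j$.

An emitter's initial walks leave within $O(\log n)$ expected slots. Afterwards it holds at most one walk. Its departures form a renewal process whose gaps are $X$ plus an independent geometric holding time of mean $s/(1-s)$. These gaps are aperiodic; call their mean $\mu_s$. A departure goes right with probability $\alpha p$ and left with probability $\alpha(1-p)$.

For the stream that retains departures with probability $x$, let $g_x(j)$ be the probability that a gap exceeds $j$. Put
$$\bar g_x(j)=\frac x{\mu_s}\sum_{i\ge j}g_x(i),\qquad b_x(j)=\frac{\bar g_x(j)+\bar g_x(j+1)}2.$$
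Here $\bar g_x(j)$ is the stationary probability of no arrival in $j$ consecutive slots.

Suppose a walk reaches a relay at time $0$, and the competing stream is stationary with retention $y$. A simultaneous competitor wins the cache with probability $1/2$. So the walk is cached, and no competitor arrives in slots $1,\dots,j$, with probability $b_y(j)$.

By (R1), a stream of retention $x$ thus accounts for $T(x/\mu_s)(S(x,y)+o(1))$ walks in the relay, in expectation, where
$$S(x,y)=1+\sum_{j\ge1}\phi_j\,g_x(j)\,b_y(j).$$
The initial walks and delays contribute $O(n)=o(T)$, uniformly in the starting state. Walks whose origin is the relay also number $O(n)$ in expectation.

Write $S_\to=S(\alpha p,\alpha(1-p))$ and $S_\leftarrow=S(\alpha(1-p),\alpha p)$. Set
$$\gamma=\beta T\,\frac{\alpha p(1-p)}{\mu_s}\,S_\leftarrow=\Theta(n^{-8}).$$
The expected numbers of deleted entries into $e_i$ are then:

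- $\gamma(S_\to/S_\leftarrow+o(1))$ with origin $e_{i-1}$;
- $\gamma(1+o(1))$ with origin $e_{i+1}$;
- $o(\gamma)$ with a relay origin.

After the initial walks have left, an entering walk finds another walk at $e_i$ with conditional probability at most $s$. If it is alone and no other entry occurs, its origin replaces all others there.

Since $\eta^2=o(\gamma)$, condition (C3) holds for large $N$ provided that
$$|S_\to/S_\leftarrow-r|\le\delta/2,\qquad s(r+1)\le\delta/4.\tag{5}$$
Condition (C4) holds because, with probability $1-o(1)$, a given relay receives an arrival and no entry occurs.

### D. Every Timer Rule Has a Ratchet

Fix $\alpha$ and let $(s,p)\to(0,1)$. The summands converge termwise and have uniform exponential bounds. Hence
$$S_\to\to S_+:=1+\sum_{j\ge1}\phi_jg(j),\qquad S_\leftarrow\to S_-:=1+\sum_{j\ge1}\phi_jb(j),$$
where $g$ and $b$ denote $g_\alpha$ and $b_\alpha$ at $s=0$. It remains to find $\alpha$ with $S_+>S_-$. Let $\mu$ and $\sigma^2$ be the mean and variance of $X$.

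*Deterministic $X$.* Here $\phi_j=1$ at multiples of $\mu$ and $\phi_j=0$ elsewhere. Also,
$$g(i\mu)=(1-\alpha)^i,\qquad b(i\mu)=(1-\alpha)^i\Big(1-\frac\alpha{2\mu}\Big).$$
So $S_+>S_-$ for every admissible $\alpha$.

*Non-deterministic $X$.* Monotonicity of $h$ makes the support of $X$ an interval of integers, so $X$ is aperiodic. By (R2), $\sum_j|\phi_j-1/\mu|<\infty$.

Let $G$ be the sum of a Geometric($\alpha$) number of independent copies of $X$. Then
$$\sum_{j\ge0}g(j)=\mathbb EG=\frac\mu\alpha,\qquad\sum_{j\ge0}b(j)=\frac{\mathbb EG^2}{2\,\mathbb EG}=\frac\mu\alpha-\frac\mu2+\frac{\sigma^2}{2\mu}.$$
The difference $g-b$ is bounded by one and tends pointwise to zero as $\alpha\to0$. Dominated convergence gives
$$\lim_{\alpha\to0}(S_+-S_-)=\frac12\Big(1-\frac{\sigma^2}{\mu^2}\Big).$$

Monotonicity of $h$ also gives $\mathbb E(X-j)^+\le\mu\Pr(X>j)$. Summing over $j\ge0$ yields $\sigma^2\le\mu^2-\mu$. The limit is therefore positive.

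In either case, fix $\alpha$ with $r:=S_+/S_->1$, and take $\delta$ from Lemma 2. Then choose $p$ and $s$ to satisfy (5) and $2s/\alpha\le\varepsilon$. For large $N$, Lemma 2 applies with $D=O(\log N)$ and proves part 2. ∎
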